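# System–environment entanglement at known temperature: Local measurement by sum rules that do not depend on the environment

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the entanglement between an open quantum system and an inaccessible environment can be measured on the open system alone, provided the two are jointly in a Gibbs state of known temperature. For every system dimension and accuracy there is a single linear functional of time-ordered system correlation functions which gives the entanglement of formation to that accuracy, for all Hamiltonians and all finite environmental dimensions. The same holds for the relative entropy of entanglement, the negativity and the conditional entropy, and local protocols for mutual information and discord follow. Only forward time evolution is used, and the number of experimental runs does not depend on the environment. The general proof gives no useful dependence of this number on the accuracy. For bounded spectral width we show that it is polynomial for the mutual information and at most exponential for the negativity. For bounded system Hamiltonian and coupling, the sum rules extend to states driven out of equilibrium by local operations. Finally, we show that neither an environment-independent number of copies of the total state nor a fixed number of local interventions would suffice.

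## I. Introduction

An open quantum system is in general correlated with its environment [1]. These correlations belong to the total state, whereas an experiment usually controls only the system. They can nevertheless leave traces in the reduced dynamics, and local detection schemes turn such traces into lower bounds on total correlations and on discord [2,3]. Gessner and Breuer tested this strategy on complex systems by averaging over the eigenvectors of the total Hamiltonian [4]. For initial states chosen independently of those eigenvectors, they found that the signal disappears as the environmental dimension $d_E$ grows. This raises the question of whether local experiments can determine the *amount* of correlation with a large, unknown environment.

Later work has given partial answers. There are local witnesses for pure dephasing [5] and for a known exchange interaction [6]. For Gaussian baths, system–bath correlation functions follow from those of the system and of the bare bath [7]. In equilibrium, two-time response functions determine the quantum Fisher and skew informations [8,9] and lead to sufficient conditions for entanglement [10]. With exact and complete multi-time data one expects more, in view of reconstruction theorems [11,12] and Takesaki's theorem on invariant subalgebras [13]. These arguments, however, provide no error estimate that is uniform in $d_E$. To our knowledge, no model-independent local method has been available for the value of a mixed-state entanglement measure at a cost independent of $d_E$.

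In this paper we obtain such a method for the Gibbs state $\rho_G=e^{-\beta H}/Z$ of the total system. The data are the time-ordered correlation functions

$$
C_{\mathbf A}(\mathbf t)=\mathrm{Tr}\{A_n(t_n)\cdots A_1(t_1)A_0\,\rho_G\},\qquad 0\le t_1\le\dots\le t_n, \tag{1}
$$

where the $A_j$ act on the open system, $A(t)=e^{iHt}Ae^{-iHt}$ and $\hbar=1$. We show that standard correlation measures are, to any prescribed accuracy, *linear* functionals of these data. The functionals depend on $\beta$, but neither on $H$ nor on $d_E$. No locality, weak coupling or randomness of $H$ is assumed. Since the estimates are two-sided, they can also certify that little or no entanglement is present.

Section II contains the general result, with two technical proofs deferred to the appendices. In Sec. III we apply it to entanglement, discord and total correlations. Section IV treats the dynamics after local operations. In Sec. V we derive rates for bounded spectra and return to the ensembles of Ref. [4]. Section VI shows which ingredients cannot be dropped.

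## II. Sum rules for correlations with a thermal environment

The Hilbert spaces $\mathcal H_S$ and $\mathcal H_E$ have finite dimensions $d_S$ and $d_E$. Throughout, $d_S$ is fixed and $d_E$ is arbitrary. Operators and maps on one tensor factor are extended by the identity. We write $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_2$ for the operator, trace and Hilbert–Schmidt norms, and $X_+$ for the positive part of a Hermitian operator. An object is called *universal* if it does not depend on $d_E$, on $H$ or on the state.

### A. Local experiments

A *sum rule* of duration $T$ is an expression

$$
\Sigma=\mathrm{Re}\sum_{\mathbf A}\int d\nu_{\mathbf A}(\mathbf t)\,C_{\mathbf A}(\mathbf t). \tag{2}
$$

The sum runs over finitely many tuples of system operators of norm at most one. Each $\nu_{\mathbf A}$ is a finite complex measure on ordered times in $[0,T]$. The *order* $q$ is the length of the longest tuple, and the *weight* $w$ is the sum of the total variations of the $\nu_{\mathbf A}$.

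Every sum rule can be measured locally, as in process tomography [14]. Fix an informationally complete measurement $\{M_b\}$ on the system, and $d_S^2$ states $\tau_c$ which span the system operators. The maps $X\mapsto\mathrm{Tr}\{M_bX\}\tau_c$ span all linear maps on system operators. Hence

$$
AX=\sum_{b,c}a_{bc}(A)\,\mathrm{Tr}\{M_bX\}\,\tau_c ,
$$

where $d_S^2|a_{bc}(A)|\le c_S$ for $\|A\|\le1$, and $c_S\ge1$ depends only on $d_S$.

A run starts from $\rho_G$ and proceeds as follows.

1. Draw $(\mathbf A,\mathbf t)$ from $|\nu_{\mathbf A}|/w$, merging operators at equal times.
2. At the times $0,t_1,\dots,t_n$, measure $\{M_b\}$ and prepare the system in a uniformly random $\tau_c$. These interventions are taken to be instantaneous.
3. Multiply $w\prod_j d_S^2a_{b_jc_j}(A_j)$ by the phase of $\nu_{\mathbf A}$ at $\mathbf t$, and output the real part.

The output has mean $\Sigma$ and modulus at most $wc_S^q$. By Hoeffding's inequality,

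$$
N=O\big(w^2c_S^{2q}\,\varepsilon^{-2}\ln(2/p)\big) \tag{3}
$$

independent runs determine $\Sigma$ within $\varepsilon$, except with probability $p$.

### B. The correlation measures

Let $\mathcal A$ and $\mathcal B$ be Hermiticity-preserving linear maps from $d_S\times d_S$ and $k\times k$ matrices, respectively, to $m\times m$ matrices. For $y\ge0$ on $\mathcal H_S\otimes\mathcal H_E$ we define

$$
Q(y)=\min_{\sigma\ge0}\big[\mathrm{Tr}(\mathcal Ay-\mathcal B\sigma)_++\mathrm{Tr}\,\sigma\big], \tag{4}
$$

where $\sigma$ acts on $\mathbb C^k\otimes\mathcal H_E$. We call $Q$ an *elementary measure*. By taking direct sums, the definition also covers several positive variables and positive combinations of several positive parts.

A function of bipartite states is *admissible* if it can be approximated by real linear combinations of elementary measures, uniformly in the state and in $d_E$. Constants are admissible, since $\mathrm{Tr}\,y$ is elementary. Section III shows that the class contains the measures named in the abstract, or determines them together with $\rho_S$.

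Elementary measures have four properties.

- **(Q1)** $Q$ is positively homogeneous and subadditive.
- **(Q2)** $|Q(y)-Q(y')|\le L\|y-y'\|_1$, where $L$ is the diamond norm of $\mathcal A$.
- **(Q3)** If Hermitian operators $M_u$ on $\mathcal H_E$ satisfy $\int du\,M_u^2=I$, then $\int du\,Q(M_uyM_u)\le Q(y)$.
- **(Q4)** $Q(y)$ is unchanged when $\mathcal H_E$ is replaced by a subspace containing the support of $\mathrm{Tr}_Sy$.

The first two follow from $\mathrm{Tr}X_+=\max_{0\le W\le I}\mathrm{Tr}\{WX\}$. For (Q3), take an optimal $\sigma$, insert $M_u\sigma M_u$ in Eq. (4), and use $\mathrm{Tr}(MXM)_+\le\mathrm{Tr}\{MX_+M\}$. The same inequality for a projector gives (Q4).

We will also use the standard inequality

$$
y\le d_S\,I\otimes\mathrm{Tr}_Sy\qquad(y\ge0). \tag{5}
$$

It follows from the Schmidt decomposition for rank one, and by linearity in general.

### C. The general result

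**Theorem 1.** *Fix $d_S$, an inverse temperature $0<\beta<\infty$, an admissible function $F$, and $\varepsilon,T>0$. There is a sum rule $\Sigma$ of duration $T$ such that*

$$
|F(\rho_G)-\Sigma|\le\varepsilon \tag{6}
$$

*for every finite $d_E$ and every Hamiltonian $H$ on $\mathcal H_S\otimes\mathcal H_E$.*

It suffices to treat an elementary measure $Q$. We first decompose the state into energy windows, then replace $Q$ by a polynomial in each window, and finally express the polynomial through forward evolution.

#### 1. Energy windows

Choose $g\ge0$ continuously differentiable, supported in $[-\ell,\ell]$, with $\int g^2=1$. By dilating $g$, the number $\gamma=(\int g'^2)^{1/2}$ can be made arbitrarily small. Put $f(x)=e^{-x}g(x)^2$.

Write an arbitrary state as $\rho=\sum_je^{-E_j}|j\rangle\langle j|$, summing over its nonzero eigenvalues, and define

$$
y_u=\sum_jf(E_j-u)\,|j\rangle\langle j|,\qquad\text{so that}\qquad \rho=\int du\,e^{-u}y_u. \tag{7}
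$$

These operators obey the universal bounds

$$
\|y_u\|\le\max f,\qquad \int du\,e^{-u}\,\mathrm{rank}\,y_u\le\sum_je^{-E_j+\ell}=e^{\ell}. \tag{8}
$$

This is a concrete form of the crossed-product construction for operator algebras [15]. The next estimate is in the spirit of Connes' joint distribution argument [16]. It says that the environment can identify the window almost without disturbing the state.

**Lemma 1.** *For every state $\rho$,*

$$
0\le\int du\,e^{-u}Q(y_u)-Q(\rho)\le L\gamma\sqrt{8d_S}. \tag{9}
$$

*Proof.* The lower bound follows from (Q1) and Eq. (7). For the upper bound we may assume, by (Q4), that $\omega=I\otimes\rho_E$ is invertible. Write $\omega=\sum_ke^{-\kappa_k}|\chi_k\rangle\langle\chi_k|$, and set

$$
M_u=g(-\ln\omega-u),\qquad a_u=M_u\sqrt\rho,\qquad b_u=\sqrt{e^{-u}y_u}.
$$

The $M_u$ act on the environment, and $\int du\,M_u^2=I$. Moreover $\int du\,\|a_u\|_2^2=\int du\,\|b_u\|_2^2=1$. Both $a_u$ and $b_u$ vanish on the kernel of $\rho$, and

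$$
\langle\chi_k|a_u-b_u|j\rangle=e^{-E_j/2}\langle\chi_k|j\rangle\,[g(\kappa_k-u)-g(E_j-u)].
$$

Using $\int du\,[g(u+x)-g(u)]^2\le\gamma^2x^2\le\gamma^2(e^x+e^{-x})$, we obtain

$$
\int du\,\|a_u-b_u\|_2^2\le\gamma^2\big(\mathrm{Tr}\{\rho^2\omega^{-1}\}+\mathrm{Tr}\,\omega\big)\le2d_S\gamma^2 .
$$

In the last step, $\mathrm{Tr}\{\rho^2\omega^{-1}\}\le\|\omega^{-1/2}\rho\,\omega^{-1/2}\|\le d_S$ by Eq. (5).

Now $\|aa^\dagger-bb^\dagger\|_1\le\|a-b\|_2(\|a\|_2+\|b\|_2)$, so the Cauchy–Schwarz inequality gives

$$
\int du\,\|M_u\rho M_u-e^{-u}y_u\|_1\le\gamma\sqrt{8d_S}.
$$

Properties (Q1)–(Q3) complete the proof. ∎

#### 2. Polynomial approximation

A *trace polynomial* is a finite linear combination of terms

$$
\mathrm{Tr}\{yA_n\,yA_{n-1}\cdots yA_0\},\qquad n\ge0, \tag{10}
$$

with fixed system operators $A_j$.

**Lemma 2.** *For an elementary measure $Q$ and $b,\delta>0$, there is a trace polynomial $P$ such that $|Q(y)-P(y)|\le\delta\,\mathrm{rank}\,y$ for all $d_E$ and all $0\le y\le bI$.*

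The proof, in Appendix A, solves the minimization (4) by a number of gradient steps that does not depend on $d_E$. A related use of boundedly many local steps underlies sublinear algorithms for graphs [17].

#### 3. Reduction to forward evolution

From now on we measure time in units of $\beta$ and shift $H$ so that $\rho_G=e^{-H}$. The shift does not change Eq. (1). For this state, $y_u=f(H-u)$.

A Fourier expansion of each factor $f(H-u)$ in Eq. (10) would produce out-of-time-order correlators. The exact Kubo–Martin–Schwinger relations do not reduce all of these to time-ordered ones [18]. The analyticity behind those relations does, however, give a uniform approximate reduction.

**Lemma 3.** *Let $f_0,\dots,f_n$ be continuous, compactly supported complex functions, and let $\delta,T>0$. There is a finite complex measure $\nu$ on ordered times in $[0,T]$ such that*

$$
\left|\int du\,e^{-u}\,\mathrm{Tr}\{f_0(H-u)A_nf_n(H-u)\cdots A_1f_1(H-u)A_0\}-\int d\nu(\mathbf t)\,C_{\mathbf A}(\mathbf t)\right|\le\delta \tag{11}
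$$

*for all $d_E$, all $H$ with $\mathrm{Tr}\,e^{-H}=1$, and all $\|A_j\|\le1$.*

The proof is given in Appendix B.

#### 4. Proof of Theorem 1

Choose $g$ such that the right-hand side of Eq. (9) is at most $\varepsilon/3$. Apply Lemma 2 with $b=\max f$ and $\delta=\varepsilon e^{-\ell}/3$. By Eq. (8), every state satisfies

$$
\Big|Q(\rho)-\int du\,e^{-u}P(y_u)\Big|\le\frac{2\varepsilon}3 . \tag{12}
$$

For $\rho=\rho_G$, the integral is a universal finite linear combination of the integrals in Eq. (11). Approximating these with total error $\varepsilon/3$ and taking the real part gives the sum rule. ∎

## III. Entanglement, discord and total correlations

We use the standard definitions [19,20], with natural logarithms. The von Neumann entropy is $S$, the relative entropy is $D$, and $S_c(\rho)=S(\rho)-S(\rho_E)$ is the conditional entropy. In this section $0<\eta<1$ is an accuracy parameter.

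### A. Trace norms

Taking $\mathcal B=0$ in Eq. (4) shows that $\mathrm{Tr}(\mathcal A\rho)_+$ and $\|\mathcal A\rho\|_1=\mathrm{Tr}(\mathcal A\rho\oplus-\mathcal A\rho)_+$ are elementary. This covers three familiar quantities:

- the negativity $\mathrm{Tr}(-\rho^\Gamma)_+$, where $\Gamma$ is transposition of the system;
- the disturbance $\|\rho-\Phi\rho\|_1$, where $\Phi$ is complete dephasing in a given system basis;
- the distance $\|\rho-\tau\otimes\rho_E\|_1$ for a given system state $\tau$.

The last two are the quantities which local detection schemes bound from below.

### B. Relative entropies

We use Frenkel's integral formula [21] in the form of Corollary 1 of Ref. [22]. For a state $\rho$ and a positive operator $\omega$ with $\rho\le\lambda\omega$,

$$
D(\rho\|\omega)=\int_0^\lambda\frac{ds}s\,\mathrm{Tr}(s\omega-\rho)_++\ln\lambda+1-\lambda\,\mathrm{Tr}\,\omega. \tag{13}
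$$

The cited statement has $\mathrm{Tr}\,\omega=1$, and the general case follows by rescaling. As in Ref. [23], we discretize the integral. For $\lambda\ge1$, take $r$ with $\eta e^{r\eta}\ge\lambda$ and put

$$
D_\eta(\rho\|\omega)=1+\ln\eta+\eta\sum_{j=0}^r\mathrm{Tr}(\rho-\eta e^{j\eta}\omega)_+ .
$$

Then

$$
0\le D_\eta(\rho\|\omega)-D(\rho\|\omega)\le\eta\,(1+\mathrm{Tr}\,\omega). \tag{14}
$$

To see this, note that the range $s<\eta$ contributes between $0$ and $\eta\,\mathrm{Tr}\,\omega$ to the integral (13). On the remaining range insert $\mathrm{Tr}(s\omega-\rho)_+=\mathrm{Tr}(\rho-s\omega)_++s\,\mathrm{Tr}\,\omega-1$. It follows that

$$
1+\ln\eta+\int_\eta^\lambda\frac{ds}s\,\mathrm{Tr}(\rho-s\omega)_+
$$

lies between $D$ and $D+\eta\,\mathrm{Tr}\,\omega$. The function $\mathrm{Tr}(\rho-s\omega)_+$ is decreasing, is at most one, and vanishes for $s\ge\lambda$. Its left Riemann sum in $\ln s$ therefore exceeds the integral by an amount in $[0,\eta]$.

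#### 1. Conditional entropy

For $\omega=I/d_S\otimes\rho_E$ we have $S_c(\rho)=\ln d_S-D(\rho\|\omega)$, and Eq. (5) allows $\lambda=d_S^2$. Since $\omega$ is a linear function of $\rho$, obtained by a map on the system, Eq. (14) shows that $S_c$ is admissible. So is $\rho\mapsto S_c(\Phi\rho)$.

#### 2. Relative entropy of entanglement

Let $E_R(\rho)$ be the minimum of $D(\rho\|\xi)$ over separable states $\xi$. The states $(1-\eta)\tau+\eta I/d_S$ form a compact subset of the relative interior of the system's state space. They therefore lie in the convex hull of finitely many states $\tau_a$.

For operators $\sigma_a\ge0$ on $\mathcal H_E$, put

$$
\omega=\sum_a\tau_a\otimes\sigma_a+\eta\,I/d_S\otimes\rho_E,\qquad c=\mathrm{Tr}\,\omega,
$$

so that $\rho\le\lambda\omega$ with $\lambda=d_S^2/\eta$. The function

$$
F_\eta(\rho)=\min_{\sigma_a\ge0}\Big[D_\eta(\rho\|\omega)+\sum_a\mathrm{Tr}\,\sigma_a-1\Big]
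$$

is an elementary measure plus the constant $\ln\eta$. Since $\omega/c$ is separable, the bracket is at least $E_R-\ln c+c-1-\eta\ge E_R-\eta$.

Conversely, let $\xi$ be an optimal separable state. We can choose the $\sigma_a$ such that $\sum_a\tau_a\otimes\sigma_a=(1-\eta)\xi+\eta\,I/d_S\otimes\xi_E$. Then $\omega\ge(1-\eta)\xi$ and $c=1+\eta$. Operator monotonicity of the logarithm and Eq. (14) give $F_\eta\le E_R-\ln(1-\eta)+3\eta$. Thus $E_R$ is admissible.

### C. Optimal decompositions and measurements

By Klein's inequality and compactness, there are finitely many positive system operators $K_a$, each the negative logarithm of a full-rank state, such that all system states satisfy

$$
S(\tau)\le\min_a\mathrm{Tr}\{K_a\tau\}\le S(\tau)+\eta. \tag{15}
$$

#### 1. Entanglement of formation

The entanglement of formation $E_F$ is the minimal average system entropy over pure-state decompositions of $\rho$. With variables $\sigma_a$ on $\mathcal H_S\otimes\mathcal H_E$, consider

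$$
Q(\rho)=\min_{\sigma_a\ge0}\Big[R\,\Big\|\rho-\sum_a\sigma_a\Big\|_1+\sum_a\mathrm{Tr}\{(I+K_a)\sigma_a\}\Big].
$$

This is elementary in the variables $(I+K_a)^{1/2}\sigma_a(I+K_a)^{1/2}$. Grouping the members of an optimal decomposition by the best index $a$ in Eq. (15) gives $Q\le1+E_F+\eta$.

At the minimum, $\xi=\sum_a\sigma_a$ therefore obeys $\|\rho-\xi\|_1\le(2+\ln d_S)/R$. Decomposing each $\sigma_a$ into pure states gives

$$
Q(\rho)\ge\mathrm{Tr}\,\xi\;\big[1+E_F(\xi/\mathrm{Tr}\,\xi)\big].
$$

By Corollary 4 of Ref. [24], $E_F$ is uniformly continuous in trace norm, with a modulus depending only on $d_S$. Hence $Q-1\to E_F$ uniformly as $R\to\infty$ and $\eta\to0$, and $E_F$ is admissible.

#### 2. Measurements on the environment

Let $S_m(\rho)$ be the infimum, over all measurements on the environment, of the average entropy of the conditional system state. The discord with respect to such measurements is $S_m-S_c$.

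Choose $\kappa\ge\max_a\|K_a\|$ and put $X_a=\mathrm{Tr}_S\{(\kappa-K_a)\rho\}\ge0$. Grouping outcomes by Eq. (15) shows that $S_m$ is within $\eta$ of $\kappa-\max\sum_a\mathrm{Tr}\{M_aX_a\}$, where the maximum is over measurements $\{M_a\}$ on $\mathcal H_E$. The duality theorem of state discrimination [25] gives the first equality in

$$
\max_{\{M_a\}}\sum_a\mathrm{Tr}\{M_aX_a\}=\min_{\sigma\ge X_a\,\forall a}\mathrm{Tr}\,\sigma=\min_{\sigma\ge0}\Big[\sum_a\mathrm{Tr}(X_a-\sigma)_++\mathrm{Tr}\,\sigma\Big].
$$

The second holds because $\sigma+\sum_a(X_a-\sigma)_+$ dominates every $X_a$. Thus $S_m$ is admissible.

### D. Consequences for local experiments

**Corollary.** *Fix $d_S$, $\beta$, $T$, $\varepsilon$ and $p>0$. Each of the following quantities of $\rho_G$ can be estimated within $\varepsilon$, except with probability $p$, from a universal number of local runs of duration at most $T$:*

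- *the entanglement of formation, the relative entropy of entanglement and the negativity;*
- *the conditional entropy, the mutual information and $\|\rho_G-\rho_S\otimes\rho_E\|_1$;*
- *the discord, either for measurements in an orthonormal basis of the system or for arbitrary measurements on the environment.*

*Proof.* For admissible functions, combine Theorem 1 with Eq. (3). The state $\rho_S$ is found by local tomography. This gives the mutual information $\mathcal I=S(\rho_S)-S_c$. It also gives the distance to $\rho_S\otimes\rho_E$, once $\rho_S$ is rounded to a finite net.

The discord measured on the system is $\min_\Phi[\mathcal I(\rho)-\mathcal I(\Phi\rho)]$. By Lemma 2 of Ref. [24], $S_c$ changes by $O(x\ln(d_S/x))$ between states at trace distance $x\le1/2$. A universal finite net of bases therefore suffices. ∎

By Pinsker's inequality, a state at trace-norm distance at least $\varepsilon$ from all separable states has $E_R\ge\varepsilon^2/2$. Local experiments therefore distinguish such Gibbs states from separable ones with a number of runs independent of $d_E$.

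## IV. Dynamics of system–environment entanglement

Let the equilibrium be disturbed by channels $\Lambda_1,\dots,\Lambda_r$ on the system, each followed by free evolution $\mathcal U_s(X)=e^{-iHs}Xe^{iHs}$. The resulting state is

$$
\rho'=\mathcal U_{s_r}\Lambda_r\cdots\mathcal U_{s_1}\Lambda_1(\rho_G). \tag{16}
$$

Examples are the evolution of a locally dephased Gibbs state, and that of the product state $\tau\otimes\mathrm{Tr}_S\rho_G$ obtained by resetting the system. We assume that

$$
\|[H,A]\|\le J\|A\|\quad\text{for all system operators }A. \tag{17}
$$

If $H=H_S+H_E+H_I$, this holds with $J=2\|H_S+H_I\|$, whatever $H_E$ is.

**Theorem 2.** *Fix the data of Theorem 1, the channels and waiting times in Eq. (16), and $J$. There is a sum rule of duration $T$ with $|F(\rho')-\Sigma|\le\varepsilon$ for every finite $d_E$ and every $H$ satisfying Eq. (17).*

*Proof.* Again take $F=Q$ elementary. Write $\rho'=\sum_\alpha V_\alpha\rho_GV_\alpha^\dagger$, where $\alpha$ labels the sequences $(B_1,\dots,B_r)$ of Kraus operators of the channels. The isometry $V=\sum_\alpha|\alpha\rangle\otimes V_\alpha$ adjoins a register of universal dimension, which we count as part of the system. Composing $Q$ with the trace over this register gives an elementary measure of the enlarged system.

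We apply Eq. (12) to the state $V\rho_GV^\dagger$, for which $y_u=Vf(H-u)V^\dagger$. Then $P(y_u)$ is a universal linear combination of traces of products of system operators and of factors $Y_\alpha Y_{\alpha'}^\dagger$, where

$$
Y_\alpha=e^{-is_r(H-u)}B_r\cdots e^{-is_1(H-u)}B_1\,\sqrt f(H-u).
$$

The phases involving $u$ cancel in each such factor.

Let $Y^{(j)}$ be the part of $Y_\alpha$ to the right of the exponential containing $s_j$. Since $\|B_j\|\le1$, Eq. (17) gives inductively

$$
\|(H-u)Y^{(j)}\|\le(\ell+jJ)\max\sqrt f .
$$

Take a continuous, compactly supported function $0\le\chi\le1$ which equals one on $[-R,R]$. Multiply every exponential by $\chi(H-u)$, working from left to right. This changes $Y_\alpha$ by an operator of norm at most $r(\ell+rJ)\max\sqrt f/R$ and of rank at most $\mathrm{rank}\,y_u$.

By Eq. (8), $\int du\,e^{-u}P(y_u)$ changes by at most a universal constant times $1/R$. After the replacement, every term has the form treated in Lemma 3. Taking $R$ large and applying that lemma completes the proof. ∎

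## V. Complex systems with bounded spectra

### A. The number of runs

The proof of Theorem 1 nests several approximations and gives no useful bound on the weight. Rates can be obtained when the spectral width is bounded. This covers the Poissonian ensemble of Ref. [4] and, with probability tending to one, its Gaussian unitary ensemble.

**Theorem 3.** *Fix $d_S$, $\beta$ and $b>0$, and suppose that $\beta(E_{\max}-E_{\min})\le b$. Let $0<\varepsilon\le1/2$. With success probability $2/3$, local experiments estimate within $\varepsilon$:*

1. *the conditional entropy, the mutual information and the discord for basis measurements on the system, from $\varepsilon^{-O(1)}$ runs with $O(\ln(1/\varepsilon))$ interventions each;*
2. *the negativity, from $e^{O(1/\varepsilon)}$ runs with $O(1/\varepsilon)$ interventions each.*

*All quantities refer to $\rho_G$. Successive interventions are $\beta/(4b)$ apart, and the implied constants depend only on $d_S$ and $b$.*

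*Proof.* We work in Hilbert–Schmidt space with the unit vector $|\Omega\rangle=\sqrt{\rho_G}$. System operators act by left multiplication. Put $\mathsf LX=[H,X]$, so that $\|\mathsf L\|\le b$ in units with $\beta=1$. Then

$$
C_{\mathbf A}(\mathbf t)=\langle\Omega|A_ne^{-i(t_n-t_{n-1})\mathsf L}\cdots A_1e^{-it_1\mathsf L}A_0|\Omega\rangle .
$$

Let $\mathcal AX=\sum_ic_iB_iXB_i^\dagger$, with real $c_i$ and system operators $\|B_i\|\le1$, and put $c=\sum_i|c_i|$. The self-adjoint operator $\mathsf M=\sum_ic_iB_ie^{-\mathsf L}B_i^\dagger$ has norm at most $ce^b$ and acts as $\mathsf MX=(\mathcal A\rho_G)X\rho_G^{-1}$. Left and right multiplications commute, so

$$
\langle\Omega|\,|\mathsf M|\,|\Omega\rangle=\|\mathcal A\rho_G\|_1,\qquad\langle\Omega|\ln\mathsf M|\Omega\rangle=S(\rho_G)-S(\mathcal A\rho_G). \tag{18}
$$

The second identity is for complete dephasing or complete depolarization of the system. These maps are mixtures of unitaries, so for them $e^{-b}\le\mathsf M\le e^b$.

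We next express the moments of $\mathsf M$ by forward evolution. Put $\tau=1/(4b)$ and $\mathsf z=I-e^{-i\tau\mathsf L}$, so that $\|\mathsf z\|\le1/4$. Then

$$
e^{-\mathsf L}=(I-\mathsf z)^{-i/\tau}=\sum_r\varphi_r\mathsf z^r,\qquad c'=c\sum_r|\varphi_r|2^{-r}<\infty .
$$

Expand $\mathsf M^j$ into words in the $B_i$, the $B_i^\dagger$ and $\mathsf z$. The coefficients of the words with exactly $r$ factors $\mathsf z$ have absolute sum at most $c'^j2^r$. Discarding all words with $r>m$ thus causes an error of at most $c'^j2^{-m}$. Substituting $\mathsf z=I-e^{-i\tau\mathsf L}$ in the remaining words gives a sum rule for $\langle\Omega|\mathsf M^j|\Omega\rangle$, of order at most $m+1$ and weight at most $c'^j4^{m+1}$.

On $[e^{-b},e^b]$, the Taylor polynomial of $\ln x$ at $e^b$ reaches accuracy $\varepsilon$ at degree $n=O(\ln(1/\varepsilon))$. On $[-ce^b,ce^b]$, the truncated Chebyshev series of $|x|$ does so at degree $n=O(1/\varepsilon)$. In both cases the coefficients have absolute sum $e^{O(n)}$, and we may take $n\ge\ln(1/\varepsilon)$. Hence $m=O(n)$ suffices, and Eq. (3) gives $e^{O(n)}$ runs.

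Equation (18) now yields the conditional entropy and the negativity. For the other two quantities, the tomography and the net used in the Corollary cost a further factor $\varepsilon^{-O(1)}$. ∎

### B. Regular and chaotic spectra

A lower bound on entanglement already follows from two-time data. We use it to illustrate why large $d_E$ is no obstacle in equilibrium, and we restore ordinary units.

With $e_{ij}=|i\rangle\langle j|$ on the system, define

$$
\mathcal G=\|\mathrm{Tr}_S\sqrt{\rho_G}\|_2^2=\sum_{ij}\mathrm{Tr}\{\sqrt{\rho_G}\,e_{ij}\sqrt{\rho_G}\,e_{ji}\}.
$$

The Gibbs weights satisfy $\sqrt{p_ap_b}=(p_a+p_b)/[2\cosh(\beta(E_a-E_b)/2)]$. A Fourier transform, as in the known relation for the skew information [9], gives

$$
\mathcal G=\frac2\beta\int_0^\infty\frac{dt}{\cosh(\pi t/\beta)}\,\mathrm{Re}\sum_{ij}\mathrm{Tr}\{e_{ij}(t)\,e_{ji}\,\rho_G\}. \tag{19}
$$

Concavity of $S_c$, Jensen's inequality and the Cauchy–Schwarz inequality yield, in turn,

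$$
E_F\ge-S_c\ge-2\ln\mathrm{Tr}\{\sqrt{\rho_G}\,(I\otimes\sqrt{\rho_E})\}\ge-\ln\mathcal G .
$$

Now let the eigenvectors of $H$ be Haar distributed, and put $d=d_Sd_E$. The uniform average of Ref. [4], with system and environment exchanged, gives

$$
\langle\mathcal G\rangle=\frac{d_S(d_E^2-1)+d_E(d_S^2-1)\,d\,\zeta}{d^2-1}\;\longrightarrow\;\frac{1+(d_S^2-1)\zeta}{d_S}\qquad(d_E\to\infty), \tag{20}
$$

where $\zeta=(\mathrm{Tr}\sqrt{\rho_G})^2/d$. For the flat and semicircular level densities on $[-2,2]$ used there, the limiting values are

$$
\zeta_{\rm Poi}=\frac{\tanh\beta}\beta,\qquad\zeta_{\rm GUE}=\frac{4I_1(\beta)^2}{\beta I_1(2\beta)},
$$

where $I_1$ is the modified Bessel function. Both tend to zero at low temperature.

Once $\zeta<1/(d_S+1)$, the locally measurable bound $\langle E_F\rangle\ge-\ln\langle\mathcal G\rangle$ stays positive as $d_E\to\infty$. This does not contradict Ref. [4], because a Gibbs state shares its eigenvectors with the Hamiltonian.

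## VI. Limits of local measurement

Some assumption on the state is unavoidable. For $H=0$, a Bell state and the maximally mixed state are both stationary and have identical local statistics.

To examine the other ingredients, let the system be a qubit, and let the environment consist of a qubit and an $n$-level register. For two-qubit pure-state projectors $\psi_j$, take

$$
\beta H=-\ln5\,\sum_{j=1}^n\psi_j\otimes|j\rangle\langle j|,\qquad\rho_G=\frac1n\sum_{j=1}^n\frac{I+4\psi_j}8\otimes|j\rangle\langle j|. \tag{21}
$$

### A. Copies of the total state

Choose the $\psi_j$ independently and uniformly among the four Bell states. Every realization has negativity $1/8$.

The average of $\rho_G^{\otimes N}$ agrees with the maximally mixed state on the subspace where all $N$ register labels differ. The complement has probability at most $N^2/(2n)$ in both states. The maximally mixed state is the Gibbs state of $H=0$ and has negativity zero.

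Without access to the dynamics, estimating the negativity within $1/20$ therefore requires $\Omega(\sqrt{d_E})$ copies. This holds even if arbitrary joint measurements on system *and environment* are allowed.

### B. A fixed number of interventions

**Proposition.** *For every $q\ge1$ there are two Hamiltonians of the form (21), one with a separable and one with an entangled Gibbs state, which give identical statistics in all local experiments with at most $q$ instantaneous interventions per run.*

*Proof.* Let $\psi(x)$ project onto $\sqrt x|00\rangle+\sqrt{1-x}|11\rangle$, with $0\le x\le1/2$. By the two-qubit partial transposition criterion [19], $(I+4\psi(x))/8$ is separable exactly when $x\le x_*=(2-\sqrt3)/4$.

In each register block, both the state and the propagator are affine in $\psi(x)$. Only the $q-1$ evolutions between interventions matter. An outcome probability in the block is thus a linear combination of traces of words in system operators and at most $2q-1$ factors $\psi(x)$. This remains true with ancillas and feedback. Such traces factorize into terms $\mathrm{Tr}\{\psi(x)A\}$, which are affine in $x$. The probability is therefore a polynomial $P(x)$ of degree at most $2q-1$.

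For $x_k=kx_*/(2q-1)$ it follows that $\sum_{k=0}^{2q}(-1)^k\binom{2q}kP(x_k)=0$. Build one Hamiltonian from the odd $k$ and one from the even $k$, using $\psi(x_k)$ with multiplicity $\binom{2q}k$. Both have $n=2^{2q-1}$, and their statistics agree. Only $x_{2q}$ exceeds $x_*$, so the first Gibbs state is separable and the second is entangled. ∎

In particular, a scheme with one local operation and one later measurement cannot detect all thermal entanglement.

## VII. Conclusions

For a Gibbs state of known temperature, the principal measures of system–environment correlation can be obtained from the open system, with a number of runs that is independent of the Hamiltonian and of the finite environmental dimension. The reason is that the same operator determines the state and generates the dynamics. A sequence of local interventions can then probe nonlinear functions of the total state within a single run. For bounded system Hamiltonian and coupling, equilibrium data also determine the entanglement that develops after local operations.

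The main open problem is the cost of high accuracy. We have obtained rates only for bounded spectral width, and we do not know whether polynomial rates hold for entanglement measures or for arbitrary spectra. We also make no claim for measures that involve a regularization or an unbounded extension, such as distillable or squashed entanglement.

## Appendix A: Proof of Lemma 2

Fix $\eta>0$, and let $\phi(\sigma)$ be the expression minimized in Eq. (4). Since $\mathcal A$ acts only on the first factor, there is a universal $a$ with $\|\mathcal Ay\|\le a$ for all $0\le y\le bI$.

**1. Restriction to bounded variables.** A minimizer satisfies $\mathrm{Tr}\,\sigma\le\phi(0)\le am\,d_E$. Let $\Pi$ be the spectral projector of the environmental marginal of $\sigma$ for the interval $[0,R]$. As an operator on $\mathcal H_E$, $I-\Pi$ has rank at most $am\,d_E/R$. Hence

$$
\|\mathcal Ay-\Pi(\mathcal Ay)\Pi\|_1\le2a^2m^2d_E/R .
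$$

Compression by $\Pi$ increases neither $\mathrm{Tr}\,\sigma$ nor the trace of a positive part. Therefore $\phi(\Pi\sigma\Pi)\le Q(y)+2a^2m^2d_E/R$.

By Eq. (5), with $k$ in place of $d_S$, the operator $\Pi\sigma\Pi$ belongs to $\mathcal K=\{0\le\sigma\le kR\,I\}$. For a universal $R$, restricting the minimum to $\mathcal K$ thus changes it by at most $\eta\,d_E$.

**2. Gradient descent.** Replace $x_+$ by $\theta(x)=(x+\sqrt{x^2+\eta^2})/2$. The function

$$
\tilde\phi(\sigma)=\mathrm{Tr}\,\theta(\mathcal Ay-\mathcal B\sigma)+\mathrm{Tr}\,\sigma
$$

is convex and differs from $\phi$ by at most $m\eta\,d_E$. Its Hilbert–Schmidt gradient is

$$
\nabla\tilde\phi(\sigma)=I-\mathcal B^*\theta'(\mathcal Ay-\mathcal B\sigma).
$$

Since $0\le\theta'\le1$, the operator norm of the gradient has a universal bound $a'$.

The nearest-point projection onto $\mathcal K$ applies the function $\pi(x)=\min\{x_+,kR\}$ to a Hermitian operator. Define

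$$
\sigma_0=0,\qquad\sigma_{j+1}=\pi\big(\sigma_j-s\nabla\tilde\phi(\sigma_j)\big),
$$

and let $\sigma_*$ minimize $\tilde\phi$ on $\mathcal K$. Convexity and the contractivity of the projection give

$$
\|\sigma_{j+1}-\sigma_*\|_2^2\le\|\sigma_j-\sigma_*\|_2^2-2s\,[\tilde\phi(\sigma_j)-\tilde\phi(\sigma_*)]+s^2a'^2k\,d_E .
$$

Summation yields

$$
0\le\frac1r\sum_{j<r}\tilde\phi(\sigma_j)-\tilde\phi(\sigma_*)\le k\,d_E\left[\frac{(kR)^2}{2sr}+\frac{sa'^2}2\right].
$$

For universal $s$ and $r$, the right-hand side is at most $\eta\,d_E$. The average of the $\tilde\phi(\sigma_j)$ then differs from $Q(y)$ by at most $(m+2)\eta\,d_E$.

**3. Passage to polynomials.** This average is a sum of traces of operators built from $y$ and $I$ in a universal number of steps. Each step is a real linear combination, a fixed Hermiticity-preserving map on the first factor, or a fixed continuous real function of a Hermitian operator. All operators that occur have universally bounded norm.

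We claim that each of them is approximated in operator norm, uniformly in $y$ and $d_E$, by block matrices whose entries are noncommutative polynomials in the operators $y_{ij}=\langle i|y|j\rangle$ on $\mathcal H_E$. Linear steps clearly preserve this property.

For a step $X\mapsto h(X)$, Weierstrass' theorem provides a polynomial $h_0$ which is uniformly close to $h$ on an interval containing all possible spectra of $X$. On norm-bounded sets, $h_0$ is Lipschitz in operator norm with a constant independent of the dimension. Inserting a sufficiently good approximation of $X$ into $h_0$ proves the claim by induction.

Consequently, for every $\delta'>0$ there is a universal noncommutative polynomial $p$ with

$$
|Q(y)-\mathrm{Tr}_E\,p(y_{ij})|\le\delta'd_E .
$$

**4. From the dimension to the rank.** Setting $y=0$ shows that the constant term of $p$ has modulus at most $\delta'$. We remove it, which at most doubles the error. Every remaining monomial has the form (10), because

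$$
\mathrm{Tr}_E\{y_{i_0j_0}\cdots y_{i_nj_n}\}=\mathrm{Tr}\{y|j_0\rangle\langle i_1|\,y\cdots y|j_n\rangle\langle i_0|\}.
$$

Neither these terms nor $Q(y)$ change when $\mathcal H_E$ is replaced by the support of $\mathrm{Tr}_Sy$. That support has dimension at most $d_S\,\mathrm{rank}\,y$. The choice $\delta'=\delta/(2d_S)$ proves the lemma. ∎

## Appendix B: Proof of Lemma 3

Substituting $x=E-u$ on each eigenspace of $H$ gives

$$
\int du\,e^{-u+iut}f_0(H-u)=\kappa(t)\,\rho_G\,e^{iHt},\qquad\kappa(t)=\int dx\,e^{x-ixt}f_0(x). \tag{B1}
$$

The function $\kappa$ is bounded and universal. At $t=0$, Eq. (B1) proves the case $n=0$ exactly. Let now $n\ge1$ and $a=1/(2n+2)$.

**1. A scalar approximation.** We claim that for $1\le j\le n$ and $0<\eta\le1$ there is an integrable function $m_j$ such that

$$
\varphi_j(x)=\int_0^{T/n}ds\,m_j(s)e^{-isx}\quad\text{satisfies}\quad|\varphi_j(x)-f_j(x)|\le\eta\,(1+e^{-ax}) \tag{B2}
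$$

for all real $x$. It suffices to show that the functions $\varphi(x)/(1+e^{-ax})$, with $\varphi$ of this form, are dense in $C_0(\mathbb R)$. They belong to that space by the Riemann–Lebesgue lemma.

Suppose that a finite complex measure $\mu$ annihilates them. Then

$$
\Psi(z)=\int\frac{e^{-izx}}{1+e^{-ax}}\,d\mu(x)
$$

vanishes on $[0,T/n]$. For $-a\le\mathrm{Im}\,z\le0$ the integrand has modulus at most one. Thus $\Psi$ is continuous on this strip and analytic in its interior.

By Schwarz reflection and the identity theorem, $\Psi$ vanishes identically. Uniqueness of Fourier transforms gives $\mu=0$, and density follows from the Hahn–Banach theorem.

**2. The error of the replacement.** For a family of operators $X_u$ define

$$
\|X\|_{(p)}=\Big(\int du\,e^{-u}\,\mathrm{Tr}|X_u|^p\Big)^{1/p},\qquad\|X\|_{(\infty)}=\sup_u\|X_u\|.
$$

Hölder's inequalities for traces and for integrals show that $|\int du\,e^{-u}\,\mathrm{Tr}\{X_u^{1}\cdots X_u^{r}\}|\le\prod_i\|X^{i}\|_{(p_i)}$ whenever $\sum_i1/p_i=1$. Because $\mathrm{Tr}\,e^{-H}=1$, we have for finite $p$

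$$
\|h(H-u)\|_{(p)}^p=\int dx\,e^x\,|h(x)|^p . \tag{B3}
$$

The right-hand side does not depend on $H$, which is what makes the estimate uniform.

Write $\varphi_j=f_j+r_j^++r_j^-$, where $r_j^+$ and $r_j^-$ are the restrictions of the error to $x\ge0$ and $x<0$. Equations (B2) and (B3) give

$$
\|r_j^+(H-u)\|_{(\infty)}\le2\eta,\qquad\|r_j^-(H-u)\|_{(n+1)}\le2\eta\Big(\int_{-\infty}^0e^{x/2}dx\Big)^{1/(n+1)}\le4\eta .
$$

Replace $f_1,\dots,f_n$ by $\varphi_1,\dots,\varphi_n$ in the first integral of Eq. (11), and keep $f_0$. Expanding the product creates $3^n-1$ error terms.

Consider a term with $k\le n$ factors $r_j^-$. Assign the exponent $n+1$ to each of these, the exponent $(n+1)/(n+1-k)$ to $f_0$, and $\infty$ to all other factors. By Eq. (B3), the norm of $f_0(H-u)$ is a finite universal number. Every error term contains at least one factor $r_j^\pm$. The total error is therefore at most a universal constant times $\eta$, and is below $\delta$ for small $\eta$.

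**3. Identification of the correlator.** Insert the integrals (B2) and put $t_j=s_1+\dots+s_j$. By Eq. (B1), the modified integral equals

$$
\int d\mathbf s\;\kappa(t_n)\prod_{j=1}^nm_j(s_j)\;\mathrm{Tr}\{\rho_G\,e^{iHt_n}A_ne^{-iHs_n}\cdots A_1e^{-iHs_1}A_0\}.
$$

The trace is $C_{\mathbf A}(\mathbf t)$. Its prefactor is integrable, universal, and supported on $0\le t_1\le\dots\le t_n\le T$. It defines the required measure $\nu$. ∎
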